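\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\n}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Entropic Coverage Control on Convex Domains with a Vertex:
Collapse to Codimension Two and Sharp Worst-Case Bounds}
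\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds how many separate positions an entropy-regularized coverage controller can hold. We consider a convex domain of unit diameter in $\R^d$, $d\ge2$, with at least one vertex, a target density that is continuous and positive at that vertex, and a regularization parameter $\eps\le1$. In the plane, every equilibrium occupies $O(\eps^{-2})$ distinct points, however many agents there are. For $d\ge3$ and $\delta\le\eps^5$, every equilibrium has $O(\eps^{-2}\delta^{2-d})$ agents that are pairwise at least $\delta$ apart, so the swarm loses two dimensions. The bounds tolerate small tracking errors, and hence take effect after a finite transient under exponential tracking. They are uniform over a class of targets whose logarithm may have slope of order $1/\eps$ at the vertex. On every polytope, both exponents are attained by targets in this class that depend on $\eps$ and $\delta$. On a ball, no such uniform bound holds. The upper bounds also apply to optimal reproduction laws in rate-distortion theory.
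\end{abstract}

\begin{IEEEkeywords}
Coverage control, Entropic regularization, Gaussian mixtures, Optimal transport, Rate-distortion theory, Swarm robotics
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{D}{eploying} a team of robots so that it reflects a spatial density is the basic task of coverage control, and one expects a larger team to resolve the density more finely. Laws based on Voronoi cells~\cite{cortes,lee} or on semi-discrete optimal transport (OT)~\cite{inoue} steer each agent to the barycenter of its own cell, and these barycenters are distinct. Napolitano and di Bernardo~\cite{source} recently replaced the cells with the soft assignments of entropic OT. They obtained a smooth controller whose errors decay exponentially as long as a certain Jacobian stays invertible. They also found that agents can merge. They computed the value of the regularization parameter $\eps$ above which merging the whole team is locally optimal, observed that subgroups merge below it, and left the description of these partial collapses open. The underlying design question is how many separate positions the controller can hold when the team is large.

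At an equilibrium, all agents sit at critical points of one Gaussian convolution, and on the line such points are well understood. Rose~\cite{rose} used analyticity to show that optimal reproduction laws of bounded scalar sources have finite support. Complex zero counting bounds the number of critical points by $O(\eps^{-1})$~\cite{dytso,pw}. Kashyap and Krishnapur~\cite{kk} showed that this order is attained, and noted that they knew no corresponding upper bound in higher dimension. There, critical sets can be continua, and growth estimates alone do not bound the common zeros of several analytic functions~\cite{cs}. Wang~\cite{wang} recently proved that a mixture of finitely many Gaussians with a common covariance has finitely many critical points; see~\cite{okuno,ar} for extensions. These results do not cover continuous targets. Han, Shen, and Wu~\cite{hsw} bound, with high probability, the number of atoms of the nonparametric maximum likelihood estimator on a cube. Their count, based on~\cite{bpp}, needs a lower bound for the gradient on a whole complex sphere, which they obtain from the randomness of the sample. A deterministic target provides no such randomness.

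We show that a single vertex of the domain, at which the target is continuous and positive, restricts the entire swarm. The vertex gives a lower bound for the gradient near two complex directions only, and our main technical step is a counting argument that needs no more. The results, for convex domains of unit diameter and $\eps\le1$, are the following. (i) Every equilibrium has $O(\eps^{-2}\delta^{2-d})$ agents that are pairwise at least $\delta$ apart, uniformly in the number of agents, for $\delta\le1$ if $d=2$ and for $\delta\le\eps^5$ if $d\ge3$ (Theorem~\ref{thm:main}). (ii) The bound extends to approximate equilibria. This yields statements on collisions in closed loop and, in the plane, on the loss of invertibility as $\eps$ grows. It also extends to vector rate-distortion problems (Corollaries~\ref{cor:loop}--\ref{cor:rd}). (iii) On every polytope the bound is optimal up to a constant factor, in the worst case over the class of targets in Assumption~\ref{ass:vertex} (Theorem~\ref{thm:sharp}).

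\section{Mathematical Preliminaries}
Vectors are written in bold. On $\C^d$, $\|\cdot\|$ is the Euclidean norm and $\x\cdot\y:=\sum_jx_jy_j$, without conjugation. We write $\ii$ for the imaginary unit, $s_+:=\max\{s,0\}$, $\delta_\x$ for the Dirac mass at $\x$, and $\B:=\{\y\in\R^d:\|\y\|\le2\}$. A set is \emph{$\delta$-separated} if its points are pairwise at distance at least $\delta$.

Throughout, $\Omega\subset\R^d$, $d\ge2$, is compact and convex with nonempty interior. The unit of length is chosen so that $\operatorname{diam}\Omega\le1$, and $0<\eps\le1$. The target $\bar\rho$ is a probability density on $\Omega$.

\subsection{Entropic Semi-Discrete Transport}
Given positions $\p=(\p_1,\dots,\p_N)$ and dual variables $\bphi\in\R^N$, let $c_i(\x):=\frac12\|\x-\p_i\|^2$. As in~\cite{source}, the soft assignments, masses, and barycenters are
\begin{gather*}
\Pi_i(\x):=\frac{e^{(\phi_i-c_i(\x))/\eps}}{\sum_je^{(\phi_j-c_j(\x))/\eps}},\\
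a_i^\eps:=\int_\Omega\Pi_i\bar\rho\dd\x,\qquad
\mathbf b_i^\eps:=\frac1{a_i^\eps}\int_\Omega\x\,\Pi_i\bar\rho\dd\x .
\end{gather*}
We call $(\p,\bphi)$ an \emph{equilibrium} if
\begin{equation}\label{eq:equilibrium}
\p_i=\mathbf b_i^\eps,\qquad a_i^\eps=1/N,\qquad i=1,\dots,N.
\end{equation}
These are the first-order conditions for minimizing the entropic transport cost between $\frac1N\sum_i\delta_{\p_i}$ and $\bar\rho$. They hold at every local minimizer and every saddle point.

\subsection{Analytic Curves and Semialgebraic Sets}
We use Runge's approximation theorem and three other classical facts. For the first two, see~\cite{chirka,lg}.

\emph{(F1) Jensen's inequality.} Let $f$ be entire on $\C^2$ with $f(\z_*)\ne0$. The area of $\{f=0\}\cap\{\|\z-\z_*\|\le r\}$ is at most an absolute constant times
\[
r^2\log\Big(\max_{\|\z-\z_*\|\le2r}|f(\z)|\,\big/\,|f(\z_*)|\Big).
\]

\emph{(F2) Normalization and the Poincar\'e--Lelong formula.} Let $\mathcal Z$ be the zero set of a nonzero holomorphic function on a domain of $\C^2$. There are a Riemann surface $X$, possibly disconnected and with no compact component, and a proper holomorphic map of $X$ onto $\mathcal Z$ that is injective off a discrete set. If $f\not\equiv0$ is holomorphic on a component of $X$, and $g$ is $C^2$ with compact support in that component, then
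\[
\int\log|f|\,\Delta g\dd A=2\pi\sum_{f(\zeta)=0}g(\zeta),
\]
where zeros are repeated according to multiplicity. The form $\Delta g\dd A$ does not depend on the local coordinate.

\emph{(F3) Milnor's bound}~\cite{milnor}. A subset of $\R^j$ defined by two non-strict polynomial inequalities of degree at most $2D$, $D\ge1$, has at most $C_jD^j$ connected components.

\section{Modeling and Problem Statement}
\label{sec:problem}
The agents are single integrators and the target may depend on time. Fix the gauge $\phi_N=0$, let $\mathbf e_i:=\p_i-\mathbf b_i^\eps$, and let $\mathbf M^\eps$ be the Jacobian of
\begin{equation}\label{eq:errormap}
(\p,\phi_1,\dots,\phi_{N-1})\mapsto(\mathbf e_1,\dots,\mathbf e_N,a_1^\eps,\dots,a_{N-1}^\eps).
\end{equation}
While $\mathbf M^\eps$ is invertible, the controller of~\cite[Theorem~1]{source} drives the mass errors to zero and, for a gain $K_x>0$, enforces
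\begin{equation}\label{eq:decay}
\mathbf e_i(t)=e^{-K_xt}\mathbf e_i(0).
\end{equation}

We measure partial collapse by
\[
\mathcal N_\delta(\p):=\max\big\{|S|:S\subseteq\{\p_1,\dots,\p_N\}\text{ is $\delta$-separated}\big\}.
\]
The whole swarm is covered by $\mathcal N_\delta(\p)$ balls of radius $\delta$. As $\delta\to0$, $\mathcal N_\delta(\p)$ tends to the number of distinct positions. A large swarm that fills $\Omega$ has $\mathcal N_\delta$ of order $\delta^{-d}$. Our aim is to bound $\mathcal N_\delta$ at and near equilibria, independently of $N$.

A \emph{vertex} of $\Omega$ is a boundary point whose normal cone has nonempty interior. Examples are the vertices of a polytope and the corners of a planar domain.

\begin{assumption}\label{ass:vertex}
There are a vertex $\bv$, constants $\Lambda,r_0>0$, and a nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0^+)=0$, such that $\bar\rho(\bv)\ge e^{-\Lambda/\eps}$ and
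\[
\Big|\log\frac{\bar\rho(\x)}{\bar\rho(\bv)}\Big|\le\omega(\|\x-\bv\|)+\frac\Lambda\eps\|\x-\bv\|
\]
for all $\x\in\Omega$ with $\|\x-\bv\|\le r_0$.
\end{assumption}

A fixed density that is continuous and positive at a vertex satisfies the assumption with the same data for all $\eps\le1$. A Gaussian restricted to a box is an example. Nothing is required away from the vertex.

\section{Partial Collapse in Entropic Coverage}
\label{sec:main}
In this section Assumption~\ref{ass:vertex} is in force and $\bv=\mathbf0$, so that $\|\x\|\le1$ on $\Omega$. The letter $C$ denotes constants that depend only on $(\Omega,\bv,\Lambda,r_0,\omega)$ and on auxiliary planes chosen in terms of $(\Omega,\bv)$. They never depend on $\eps$, $\delta$, $N$, $\p$, or $\bphi$.

\subsection{A Potential Shared by All Agents}
For a probability measure $\vartheta$ on $\B$, define
\begin{align*}
k(\x)&:=\bar\rho(\x)\Big/\int e^{\x\cdot\mathbf q/\eps}\dd\vartheta(\mathbf q),\\
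G(\y)&:=\int_\Omega e^{(\x\cdot\y-\y\cdot\y/2)/\eps}k(\x)\dd\x,\qquad\y\in\C^d .
\end{align*}
We call any such entire function $G$ a \emph{potential}. The denominator of $k$ lies between $e^{-2\|\x\|/\eps}$ and $e^{2\|\x\|/\eps}$. Hence $e^{-2/\eps}\le\int k\le e^{2/\eps}$, and
\begin{subequations}\label{eq:bounds}
\begin{align}
|G(\y)|&\le e^{(2+\|\y\|-\operatorname{Re}(\y\cdot\y)/2)/\eps},&&\y\in\C^d,\label{eq:upper}\\
e^{-6/\eps}&\le G(\y)\le e^{3/\eps},&&\y\in\B.\label{eq:real}
\end{align}
\end{subequations}

Suppose that $\|\mathbf e_i\|\le1$ for all $i$. Since $\mathbf b_i^\eps\in\Omega$, every $\p_i$ lies in $\B$. Take $\vartheta:=\sum_j\Pi_j(\mathbf0)\delta_{\p_j}$. Then $\Pi_i(\x)\bar\rho(\x)=\Pi_i(\mathbf0)e^{\x\cdot\p_i/\eps}k(\x)$, and differentiating $G$ gives $\eps\nabla G(\p_i)=-G(\p_i)\mathbf e_i$. Therefore
\begin{equation}\label{eq:agents}
\|\nabla G(\p_i)\|\le e^{4/\eps}\|\mathbf e_i\|.
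\end{equation}
It thus suffices to bound, uniformly over all potentials, the set where $\nabla G$ is small.

\subsection{The Effect of the Vertex}
Let $T$ be the closure of $\bigcup_{s>0}s\Omega$, and let
\[
U:=\{\mathbf a\in\R^d:\mathbf a\cdot\x<0\text{ for all }\x\in T\setminus\{\mathbf0\}\}
\]
be the interior of the normal cone. The function
\[
\chi(\bzeta):=\int_Te^{\bzeta\cdot\x}\dd\x
\]
is holomorphic for $\operatorname{Re}\bzeta\in U$. We evaluate it at complex vectors with $\bzeta\cdot\bzeta=0$, a device borrowed from the theory of scattering by corners~\cite{bps}. A two-dimensional subspace of $\R^d$ is \emph{admissible} if it has an orthonormal basis $\bu_1,\bu_2$ with $\bu_1\in U$ and $\chi(\bu_1-\ii\bu_2)\ne0$.

\begin{lemma}[Admissible planes]\label{lem:planes}
There is a basis of $\R^d$ in which any two vectors span an admissible plane.
\end{lemma}
\begin{proof}
There is a unit vector $\n\in\operatorname{int}T$ with $-\n\in U$. Otherwise, separation gives $\mathbf q\ne\mathbf0$ with $\mathbf q\cdot\x\ge0$ on $T$ and on $U$. The first property means $-\mathbf q\in\overline U$, and the second then gives $\|\mathbf q\|^2\le0$.

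Let $\Sigma$ be the intersection of $T$ with the unit sphere. For a unit vector $\mathbf t\perp\n$, polar coordinates give
\[
\chi(-\n-\ii\mathbf t)=(d-1)!\int_\Sigma(\n\cdot\x+\ii\,\mathbf t\cdot\x)^{-d}\dd S .
\]
On $\{\n\cdot\x>0\}$, the average of the integrand over $\mathbf t$ equals
\[
\frac{d(\n\cdot\x)^2-\|\x\|^2}{(d-1)\|\x\|^{d+2}} .
\]
Indeed, both functions are harmonic, both are invariant under the orthogonal maps that fix $\n$, and they agree on the axis through $\n$. Laplace's equation then determines their expansions in even powers of the distance to the axis.

Apply the divergence theorem to the field $(\n\cdot\x)\n$ on $T\cap\{\|\x\|\le1\}$. On $\partial T\setminus\{\mathbf0\}$ we have $\n\cdot\x>0$, and the outer normal has negative inner product with $\n$. The flux through $\partial T$ is thus negative, so $|\Sigma|/d<\int_\Sigma(\n\cdot\x)^2\dd S$. The average of $\chi(-\n-\ii\mathbf t)$ is therefore positive, and some plane is admissible. This settles $d=2$.

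For $d\ge3$, the linearly independent pairs in $U\times\R^d$ form a connected open set. Let $(\bu_1,\bu_2)$ be the Gram--Schmidt orthonormalization of such a pair. Then $\chi(\bu_1-\ii\bu_2)$ is a real-analytic function of the pair that is not identically zero. It vanishes only on a null set, so almost every $d$-tuple in $U^d$ has the required property.
\end{proof}

Fix an admissible plane $\mathcal A$ with basis $\bu_1,\bu_2$ as in the definition, and put $\bnu:=(\bu_1-\ii\bu_2)/2$.

\begin{lemma}[Vertex estimate]\label{lem:vertex}
There are $\sigma\in(0,\frac14)$ and $R_0$ with the following property. For each $R\ge R_0$ there is $C_R$, independent of $\eps$, such that every potential satisfies
\[
|\bu_1\cdot\nabla G(\y)|\ge e^{-C_R/\eps}
\]
whenever $\y/R$ is within distance $\sigma$ of $\bnu$ or of $\bar\bnu$.
\end{lemma}
\begin{proof}
Since $\chi(\bnu)\ne0$ and $\chi(\bar\bnu)=\overline{\chi(\bnu)}$, we can choose $\sigma\in(0,\frac14)$ and $\gamma>0$ such that every $\bzeta$ within distance $\sigma$ of $\bnu$ or $\bar\bnu$ satisfies $|\chi(\bzeta)|\ge\gamma$ and $\operatorname{Re}\bzeta\cdot\x\le-\gamma\|\x\|$ on $T$. Put $s:=\eps/R$ and $\kappa(\bxi):=k(s\bxi)/\bar\rho(\mathbf0)$, with $k=0$ outside $\Omega$. We claim that
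\begin{equation}\label{eq:blowup}
\int_Te^{-\gamma\|\bxi\|}|\kappa(\bxi)-1|\dd\bxi\to0\quad\text{as }R\to\infty,
\end{equation}
uniformly in $\eps$, $\vartheta$, and $\bar\rho$.

For large $R$, the integral of $e^{-\gamma\|\bxi\|}\kappa$ over $\|\bxi\|>r_0/s$ is at most
\[
s^{-d}e^{(2+\Lambda)/\eps-\gamma r_0/s}\le s^{-d}e^{-\gamma r_0/(2s)},
\]
which tends to zero because $s\le1/R$. The same holds for the integral of $e^{-\gamma\|\bxi\|}$ over that region. For $\|\bxi\|\le r_0/s$, Assumption~\ref{ass:vertex} gives $\kappa\le e^{1+(2+\Lambda)\|\bxi\|/R}$. If moreover $\bxi/R\in\Omega$ and $\|\bxi\|\le Rr_0$, then $s\bxi\in\Omega$ and
\[
|\log\kappa(\bxi)|\le\omega(\|\bxi\|/R)+(2+\Lambda)\|\bxi\|/R .
\]
Every $\bxi\in\operatorname{int}T$ meets these conditions for large $R$. Dominated convergence proves~\eqref{eq:blowup}.

Now let $\y=R\bzeta$. Then
\begin{multline*}
\eps\,\bu_1\cdot\nabla G(\y)=e^{-\y\cdot\y/(2\eps)}s^d\bar\rho(\mathbf0)\\
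\times\int_T\bu_1\cdot(s\bxi-\y)\,e^{\bzeta\cdot\bxi}\kappa(\bxi)\dd\bxi .
\end{multline*}
Since $\|s\bxi\|\le1$ on the support of $\kappa$, the integral equals $O(1)-(\bu_1\cdot\y)(\chi(\bzeta)+o(1))$ by~\eqref{eq:blowup}. As $|\bu_1\cdot\y|\ge R/4$, its modulus is at least one for large $R$. Finally $\|\y\|\le R$, so the prefactor has modulus at least $e^{-(R^2/2+\Lambda)/\eps}(\eps/R)^d$.
\end{proof}

\subsection{Counting Critical Points on a Plane}
Every translate of $\mathcal A$ that meets $\B$ has the form
\[
\y(\z):=\y^\perp+z_1\bu_1+z_2\bu_2,\qquad\y^\perp\in\B,\quad\y^\perp\perp\mathcal A .
\]
We let $\z$ range over $\C^2$ and count the zeros of one partial derivative along the complex curve where the other vanishes. The test function in (F2) will have two factors. The first makes its support compact on the curve, at the price of a pole in a region where $G$ is very small. The second is a function of $|G|$ and removes that pole. Its gradient is proportional to the derivative whose zeros we count, which compensates the singularity of the logarithm in (F2).

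\begin{proposition}[Planar count]\label{prop:count}
There are constants $R\ge14$, $B$, and $C_0$ with the following property. Let $G$ be a potential, and let $P$ be a polynomial on $\C^2$ with $|P|\le e^{-B/\eps}$ for $\|\z\|\le6R$. Then, for every $\y^\perp$ as above,
\[
J(\z):=G(\y(\z))-P(\z)
\]
has at most $C_0\eps^{-2}$ critical points $\z\in\R^2$ with $\y(\z)\in\B$.
\end{proposition}
\begin{proof}
Put $z_\pm:=z_1\pm\ii z_2$ and $w:=z_+z_-$. Then
\begin{gather*}
\y(\z)=\y^\perp+z_+\bnu+z_-\bar\bnu,\\
\y\cdot\y=\|\y^\perp\|^2+w,\qquad2\|\z\|^2=|z_+|^2+|z_-|^2 .
\end{gather*}
Call $\z$ \emph{good} if $\y(\z)/R$ is within distance $\sigma$ of $\bnu$ or $\bar\bnu$.

\emph{Step 1: a weight independent of $\eps$.}
By Runge's theorem, there is a polynomial $Q$ with $Q(0)=1$ and $|Q|\le1/20$ on the arc $\{|\tau|=1,\ |\tau-1|\ge\sigma\}$. Let $M_Q:=\max_{|\tau|\le1}|Q(\tau)|$ and $C_1:=8(1+4M_Q^2)$. Define
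\begin{gather*}
\mathbb D:=\{|z_+|<R,\ |z_-|<R\},\\
W:=\{\z\in\overline{\mathbb D}:|1-w/(8R)|\ge\tfrac12\},\\
H(\z):=\frac{4\,Q(z_+/R)\,Q(z_-/R)}{1-w/(8R)} .
\end{gather*}
As $R\to\infty$, $H\to4$ on bounded sets. We can therefore fix $R\ge\max\{R_0,14\}$ such that:
\begin{itemize}
\item $(C_1+2)/R\le\sigma/4$, and $|Q(\tau)|\le2$ for $|\tau|\le C_1/R$;
\item every real $\z$ with $\|\z\|\le2$ lies in $\mathbb D\cap W$ and satisfies $|H(\z)|\ge e$.
\end{itemize}

We claim that
\begin{equation}\label{eq:good}
\z\in W\cap\partial\mathbb D,\ \ |H(\z)|\ge1\quad\Longrightarrow\quad\z\text{ is good}.
\end{equation}
By symmetry, assume $|z_+|=R$. From $|H|\ge1$ we get $|1-w/(8R)|\le4M_Q^2$, so $|z_-|=|w|/R\le C_1$. Hence $|Q(z_-/R)|\le2$ and $1\le|H|\le16|Q(z_+/R)|$. This forces $|z_+/R-1|<\sigma$. It follows that
\[
\|\y(\z)/R-\bnu\|\le\sigma/\sqrt2+(C_1+2)/R<\sigma,
\]
which proves~\eqref{eq:good}.

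\emph{Step 2: estimates on $J$.}
Let $B:=\max\{10,C_R+1\}$. By~\eqref{eq:upper} and Cauchy's estimates, there is $C_2$ such that $|J|$, $|\partial_1J|$, and $|\partial_2J|$ are at most $e^{C_2/\eps}$ for $\|\z\|\le5R$. On the same ball $|\partial_1P|\le e^{-B/\eps}$. Lemma~\ref{lem:vertex} thus gives
\begin{equation}\label{eq:nonzero}
|\partial_1J|\ge\tfrac12e^{-C_R/\eps}\quad\text{at good points of }\overline{\mathbb D}.
\end{equation}
The point $\z_*$ with $(z_+,z_-)=(R,0)$ is good. Applying (F1) at $\z_*$ with $r=2R$, we find that $\mathcal Z:=\{\z\in\mathbb D:\partial_1J(\z)=0\}$ satisfies
\begin{equation}\label{eq:area}
\operatorname{area}(\mathcal Z)\le C/\eps .
\end{equation}
If $\z\in\overline{\mathbb D}$ and $|1-w/(8R)|\le\frac12$, then $\operatorname{Re}w\ge4R$ and $\|\y(\z)\|\le2+R$. At such points~\eqref{eq:upper} gives
\begin{equation}\label{eq:tiny}
|J|\le e^{(4-R)/\eps}+e^{-10/\eps}\le e^{-9/\eps}.
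\end{equation}
At real points with $\y(\z)\in\B$, \eqref{eq:real} gives $|J|\ge e^{-7/\eps}$.

\emph{Step 3: the test function.}
Define
\[
\alpha:=(\log|H|)_+,\qquad\beta:=(8+\eps\log|J|)_+,
\]
and set $g:=\alpha^3\beta^3$ on $\mathbb D\cap W$ and $g:=0$ on $\mathbb D\setminus W$. By~\eqref{eq:tiny}, $\beta$ vanishes near every point of $\mathbb D$ with $|1-w/(8R)|\le\frac12$. So $g$ is $C^2$ on $\mathbb D$. On $W$ we have $\alpha,\beta\le C$. At each point to be counted, $g\ge1$.

By~\eqref{eq:good} and~\eqref{eq:nonzero}, the compact set $\{\z\in W:|H|\ge1,\ \partial_1J=0\}$ does not meet $\partial\mathbb D$. Hence the pullback of $g$ to the normalization $X$ of $\mathcal Z$ has compact support.

We now work on $X$ in a local coordinate. A prime denotes the complex derivative, and $f:=\partial_2J$. Where $g=0$ we have $\Delta g=0$. Where $g>0$, both $\alpha$ and $\beta$ are harmonic, so
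\[
\Delta g=6\alpha\beta\big(\|\beta\nabla\alpha\|^2+\|\alpha\nabla\beta\|^2+3\alpha\beta\,\nabla\alpha\cdot\nabla\beta\big).
\]
Since $s^2+t^2-3st\ge-\frac54\min\{s^2,t^2\}$ for real $s,t$, it follows that
\[
-\Delta g\le C\min\{\|\nabla\alpha\|^2,\|\nabla\beta\|^2\}.
\]
On $\{g>0\}$ we have $|H|>1$, and $H$ does not depend on $\eps$. Thus $\|\nabla\alpha\|=|H'|/|H|\le C\|\z'\|$. Also $J'=fz_2'$, because $\partial_1J=0$ on $\mathcal Z$, and $|J|>e^{-8/\eps}$. Thus $\|\nabla\beta\|=\eps|J'|/|J|\le e^{8/\eps}|f|\,\|\z'\|$. Altogether, on all of $X$,
\begin{equation}\label{eq:laplacian}
-\Delta g\le C\|\z'\|^2\min\{1,e^{16/\eps}|f|^2\}.
\end{equation}

\emph{Step 4: the count.}
On a component of $X$ where $f\equiv0$, \eqref{eq:laplacian} shows that $g\ge0$ is subharmonic. It has compact support and the component is not compact, so $g\equiv0$ there. Every point to be counted is therefore the image of a zero of $f$ on the union $X_0$ of the remaining components. By (F2) and $\int_{X_0}\Delta g\dd A=0$, the number of these points is at most
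\[
\frac1{2\pi}\int_{X_0}\log\frac{e^{C_2/\eps}}{|f|}\,(-\Delta g)\dd A .
\]
The logarithm is nonnegative, so we may insert~\eqref{eq:laplacian}. With $s:=e^{8/\eps}|f|$,
\[
\Big(\frac{C_2+8}\eps+\log\frac1s\Big)\min\{1,s^2\}\le\frac C\eps .
\]
The number of points is thus at most $(C/\eps)\int_X\|\z'\|^2\dd A$. The integral is the area of $\mathcal Z$, and~\eqref{eq:area} completes the proof.
\end{proof}

The freedom to subtract $P$ lets us count approximate critical points as well.

\begin{proposition}[Approximate critical points]\label{prop:approx}
There is a constant $A$ such that, for $0<\delta\le1$ and $\eta:=(\delta/2)^{A/\eps^2}$, the following holds for every potential. Each $\delta$-separated subset of $\{\y\in\B:\|\nabla G(\y)\|\le\eta\}$ that lies in one translate of $\mathcal A$ has at most $K:=\lfloor C_0\eps^{-2}\rfloor$ points.
\end{proposition}
\begin{proof}
Suppose that $\y(\z_0),\dots,\y(\z_K)$ form such a subset. Let $\mathbf g_j$ be the gradient of $G(\y(\cdot))$ at $\z_j$, and define
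\[
P(\z):=\sum_{j=0}^K\mathbf g_j\cdot(\z-\z_j)\prod_{l\ne j}\frac{(\z-\z_l)\cdot(\z-\z_l)}{\|\z_j-\z_l\|^2}.
\]
Then $\nabla P(\z_j)=\mathbf g_j$ for every $j$. For $\|\z\|\le6R$,
\[
|P(\z)|\le(K+1)\,\eta\,(7R/\delta)^{2K+1},
\]
which is at most $e^{-B/\eps}$ if $A$ is large enough. So $G(\y(\cdot))-P$ has $K+1$ critical points, contrary to Proposition~\ref{prop:count}.
\end{proof}

\subsection{The Main Bound and Its Consequences}

\begin{theorem}[Collapse to codimension two]\label{thm:main}
Under Assumption~\ref{ass:vertex}, there is a constant $C_\star$, depending only on $(\Omega,\bv,\Lambda,r_0,\omega)$, with the following property. Let $0<\eps\le1$ and $0<\delta\le1$, with $\delta\le\eps^5$ if $d\ge3$. For every $N$, every $(\p,\bphi)$ with
\begin{equation}\label{eq:tolerance}
\max_i\|\p_i-\mathbf b_i^\eps\|\le(\delta/2)^{C_\star/\eps^2}
\end{equation}
satisfies
\begin{equation}\label{eq:main}
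\mathcal N_\delta(\p)\le C_\star\,\eps^{-2}\delta^{2-d}.
\end{equation}
In particular, every planar equilibrium has at most $C_\star\eps^{-2}$ distinct positions.
\end{theorem}
\begin{proof}
Take the basis of Lemma~\ref{lem:planes}. Choose $A$ and $C_0$ so that Proposition~\ref{prop:approx} holds for each of its coordinate planes. For $C_\star$ large, \eqref{eq:agents} and~\eqref{eq:tolerance} place every agent in
\[
\mathcal S_0:=\{\y\in\B:\|\nabla G(\y)\|\le\eta/4\}
\]
for one potential $G$. We show that, for any potential, $\delta$-separated subsets of $\mathcal S_0$ have at most $C\eps^{-2}\delta^{2-d}$ points. For $d=2$ this is Proposition~\ref{prop:approx}.

For $d\ge3$ we use a grid argument in the style of Vitushkin and Yomdin~\cite{yc}. Let $\mathbf V$ be the Taylor polynomial of degree $D$ of $\nabla G$ at $\mathbf0$. Since $\|\nabla G\|\le e^{C/\eps}$ on the complex ball of radius $4$, we have $\|\nabla G-\mathbf V\|\le e^{C/\eps}2^{-D}$ on $\B$. This is at most $\eta/4$ for some $D$ with $1\le D\le C\eps^{-2}\log(2/\delta)$. The set
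\[
\mathcal S:=\{\y\in\B:\|\mathbf V(\y)\|\le\eta/2\}
\]
contains $\mathcal S_0$, and $\|\nabla G\|\le\eta$ on it.

Tile $\R^d$ by the closed cells of the lattice generated by $\delta$ times the basis. The $j$-dimensional faces lie in $j$-dimensional flats, of which at most $C\delta^{j-d}$ meet $\B$. In each cell that meets $\mathcal S$, select a face of least dimension among those of dimension at least two that meet $\mathcal S$. The cell counts as one of its own faces.

By Proposition~\ref{prop:approx}, the part of $\mathcal S$ in a two-dimensional flat is covered by $K$ discs of radius $\delta$. So the flat contains at most $CK$ selected faces of dimension two. Now consider a selected face of dimension $j\ge3$. Its relative boundary misses $\mathcal S$. Its relative interior therefore contains a whole connected component of the intersection of $\mathcal S$ with its flat. By (F3), each flat has at most $CD^j$ such faces.

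A face belongs to at most $2^d$ cells, and a cell contains a bounded number of $\delta$-separated points. The number of $\delta$-separated points in $\mathcal S$ is thus at most
\[
C\delta^{2-d}\Big(K+D^3\delta\sum_{j=3}^d(D\delta)^{j-3}\Big).
\]
For $\delta\le\eps^5$ we have $\delta\log^3(2/\delta)\le C\delta^{4/5}\le C\eps^4$. Hence $D^3\delta\le C\eps^{-2}$ and $D\delta\le C$, which proves~\eqref{eq:main}.
\end{proof}

The theorem uses neither the mass constraint nor any stability property. For a fixed planar target that is continuous and positive at a vertex, an equilibrium with $N$ distinct positions can exist only if $\eps\le(C_\star/N)^{1/2}$. The threshold for full collapse in~\cite[Proposition~2]{source} does not depend on $N$, so keeping $\eps$ fixed below it does not protect a large team. For $d\ge3$ and fixed $\eps$, the minimum distance at equilibrium is $O(N^{-1/(d-2)})$ as $N\to\infty$. In three dimensions this is $O(1/N)$, whereas evenly spread agents are about $N^{-1/3}$ apart.

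\begin{corollary}[Collisions in closed loop]\label{cor:loop}
Suppose that $\bar\rho(\cdot,t)$ satisfies Assumption~\ref{ass:vertex} with the same data for all $t$. Consider a trajectory that obeys~\eqref{eq:decay}, and let $E_0:=1+\max_i\|\mathbf e_i(0)\|$. For $\delta$ as in Theorem~\ref{thm:main}, the bound~\eqref{eq:main} holds at every time
\[
t\ge K_x^{-1}\big(\log E_0+C_\star\eps^{-2}\log(2/\delta)\big)
\]
at which the trajectory exists. For $d=2$, the swarm is covered by at most $C_\star\eps^{-2}$ discs of radius $2(E_0e^{-K_xt})^{\eps^2/C_\star}$, once this radius is at most one.
\end{corollary}
\begin{proof}
At these times~\eqref{eq:decay} implies~\eqref{eq:tolerance}. For the last statement, take $\delta$ equal to the given radius.
\end{proof}

So if $d=2$ and $N>C_\star\eps^{-2}$, either the closed loop of~\cite{source} ceases to be defined, or the minimum distance between agents tends to zero exponentially. The next statement restricts schemes that adapt $\eps$ along a branch of equilibria.

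\begin{corollary}[Loss of invertibility]\label{cor:singular}
Let $d=2$, and let $\bar\rho$ be fixed, and continuous and positive at a vertex. Let $(\p(s),\bphi(s))$, $s\in[0,1]$, be a continuous path of equilibria for a continuous schedule $\eps(s)\in(0,1]$. If the positions are distinct at $s=0$ and $N\eps(1)^2>C_\star$, then $\mathbf M^\eps$ is singular somewhere on the path.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, there is a first $s_*>0$ at which $\p_i=\p_j$ for some $i\ne j$. Equal masses force $\phi_i=\phi_j$ there. Exchanging the labels $i$ and $j$, and restoring the gauge, gives a second path of equilibria. It differs from the first for $s<s_*$ and meets it at $s_*$. By the uniqueness part of the implicit function theorem, the Jacobian of~\eqref{eq:errormap} is singular at $s_*$.
\end{proof}

The same bound holds when the weights are free. Under squared error, the optimal reproduction laws at slope $-1/(2\eps)$ of the rate-distortion curve of $\bar\rho$ are the probability measures $\mu$ that maximize
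\begin{equation}\label{eq:rd}
\int_\Omega\bar\rho\log Z_\mu\dd\x,\quad Z_\mu(\x):=\int e^{-\|\x-\y\|^2/(2\eps)}\dd\mu(\y);
\end{equation}
see~\cite{csiszar,rose}.

\begin{corollary}[Rate-distortion supports]\label{cor:rd}
Under Assumption~\ref{ass:vertex}, and for $\delta$ as in Theorem~\ref{thm:main}, the support of any maximizer of~\eqref{eq:rd} contains at most $C\eps^{-2}\delta^{2-d}$ points that are $\delta$-separated. For $d=2$ it consists of at most $C\eps^{-2}$ atoms.
\end{corollary}
\begin{proof}
Let $\widetilde G(\y):=\int_\Omega e^{-\|\x-\y\|^2/(2\eps)}(\bar\rho/Z_\mu)\dd\x$. Varying $\mu$ toward $\delta_\y$ gives $\widetilde G\le1$, while $\int\widetilde G\dd\mu=1$. So every point of $\operatorname{supp}\mu$ maximizes $\widetilde G$ and is a critical point. A critical point is a weighted average of points of $\Omega$, so $\operatorname{supp}\mu\subseteq\Omega$. Thus $\widetilde G$ is a multiple of the potential with $\dd\vartheta\propto e^{-\|\y\|^2/(2\eps)}\dd\mu$, and $\operatorname{supp}\mu$ lies in the set $\mathcal S_0$ from the proof of Theorem~\ref{thm:main}.
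\end{proof}

\section{Sharpness of the Bound}
\label{sec:sharp}
We construct equilibria by choosing the potential first. For a bounded positive function $h$ on $\Omega$, let
\[
G_h(\y):=\int_\Omega e^{-\|\x-\y\|^2/(2\eps)}h(\x)\dd\x .
\]
Given any critical points $\p_1,\dots,\p_N$ of $G_h$, set
\begin{equation}\label{eq:realize}
\phi_i:=-\eps\log\big(NG_h(\p_i)\big),\qquad\bar\rho:=h\sum_je^{(\phi_j-c_j)/\eps}.
\end{equation}
Then $\Pi_i\bar\rho=he^{(\phi_i-c_i)/\eps}$. Hence $a_i^\eps=1/N$, the density $\bar\rho$ has unit mass, and $\mathbf b_i^\eps=\p_i$. So $(\p,\bphi)$ is an equilibrium for $\bar\rho$. The construction below uses oscillations at scale $\eps$, the scale that also appears in~\cite{kk}.

\begin{theorem}[Matching lower bound]\label{thm:sharp}
Let $\Omega\subset\R^d$, $d\ge2$, be a convex polytope. There are positive constants $c,\eps_0,\Lambda,r_0$, depending only on $\Omega$, such that the following holds for all $\eps\le\eps_0$ and $0<\delta\le c\eps$. Some bounded positive density, which satisfies Assumption~\ref{ass:vertex} at every vertex with data $(\Lambda,r_0,\omega=0)$, has an equilibrium with
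\[
\mathcal N_\delta(\p)=N\ge c\,\eps^{-2}\delta^{2-d}.
\]
\end{theorem}
\begin{proof}
Place the origin so that $\Omega$ contains the ball $\|\x\|\le4r$ for some $r>0$. In this proof, constants depend only on $\Omega$.

\emph{Step 1: critical spheres.}
Let $\psi(t)$ be the average of $\cos(tu_1)$ over unit vectors $\bu\in\R^d$. Set $h_0(\x):=2+\psi(r\|\x\|/\eps)$ for $\|\x\|\le3r$, and $h_0:=0$ elsewhere. The function $G_{h_0}$ is radial. Integrating over $\R^d$ and bounding the Gaussian tail, we obtain for $\|\y\|\le r$
\[
\frac{G_{h_0}(\y)}{(2\pi\eps)^{d/2}}-2=e^{-r^2/(2\eps)}\psi(r\|\y\|/\eps)+O(e^{-r^2/\eps}).
\]
The asymptotics of Bessel functions give
\[
\psi(t)=c_d\,t^{-(d-1)/2}\big[\cos(t-\tfrac{(d-1)\pi}4)+O(1/t)\big].
\]
For small $\eps$, the left side of the previous identity therefore alternates in sign along radii in $[r/2,r]$ spaced $\pi\eps/r$ apart. Hence $\nabla G_{h_0}$ vanishes on at least $c/\eps$ spheres, whose radii lie in $[r/2,r]$ and are $c\eps$-separated.

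\emph{Step 2: a transform with double zeros.}
For a signed measure $\lambda$, write $\widehat\lambda(\y):=\int e^{\x\cdot\y/\eps}\dd\lambda(\x)$. Let $n_v$ be the number of vertices. Fix an integer $m\ge2$ such that $\theta:=1/(m+n_v)$ satisfies $(n_v+1)\theta\le r$. Let $\lambda:=\sum_\bv\delta_{\theta\bv}$, the sum being over the vertices.

Put $n:=\lfloor r/(m\eps)\rfloor$ and $\tau:=r/(8n)$. Let $q$ be the finite combination of Dirac masses on the first axis with
\[
\widehat q(\y)=A_1\prod_{l=1}^n(e^{y_1}-e^{l\tau}).
\]
It is supported in $\|\x\|\le n\eps\le r/m$. On the hyperplanes $y_1=(l+\frac12)\tau$, $0\le l\le n$, the product alternates in sign. Its modulus there is at least
\[
(\tau/2)^n\,l!\,(n-l)!\ge(\tau/4)^nn!\ge e^{-C/\eps}.
\]
Also $0<\widehat\lambda\le n_ve^{1/\eps}$ on the unit ball. So for a suitable $A_1=e^{C/\eps}$, the difference $\widehat q-\widehat\lambda$ alternates in sign on these hyperplanes within the unit ball. The total variation of $q$ is at most $e^{C/\eps}$.

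Define the function
\[
h_1:=\big(\lambda^{*m}-m\,\lambda*q^{*(m-1)}+(m-1)\,q^{*m}\big)*\mathbf1_{n_v\theta\Omega}.
\]
The polynomial $s^m-mst^{m-1}+(m-1)t^m$ is divisible by $(s-t)^2$. Hence $\widehat h_1$ and its gradient vanish wherever $\widehat\lambda=\widehat q$.

The terms of $h_1$ that involve $q$ are bounded by $e^{C/\eps}$ and supported in $\|\x\|\le2r$. The remaining term $\lambda^{*m}*\mathbf1_{n_v\theta\Omega}$ is bounded and supported in $\Omega$. It is at least one on $\Omega$. To see this, write $\x=\sum_\bv t_\bv\bv$ as a convex combination. Since $\sum_\bv\lfloor t_\bv/\theta\rfloor\ge m$, there are integers $0\le m_\bv\le t_\bv/\theta$ with sum $m$, and then $\x-\theta\sum_\bv m_\bv\bv\in n_v\theta\Omega$. A vertex $\bv$ is an extreme point, so it lies only in the translate with $m_\bv=m$. Thus $h_1=1$ in a fixed neighborhood in $\Omega$ of each vertex.

\emph{Step 3: the equilibrium.}
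Let $h:=e^{\|\x\|^2/(2\eps)}h_1+A_2h_0$. Since $h_0\ge1$ on $\|\x\|\le3r$, a suitable $A_2=e^{C/\eps}$ gives $1\le h\le e^{C'/\eps}$ on $\Omega$. Moreover
\[
G_h(\y)=e^{-\|\y\|^2/(2\eps)}\,\widehat h_1(\y)+A_2G_{h_0}(\y).
\]
Every point of a critical sphere at which $\widehat\lambda=\widehat q$ is thus critical for $G_h$.

Take a critical radius $\varrho$ from Step~1 and a point $\y''\in\delta\mathbb Z^{d-2}$ with $\|\y''\|\le r/4$; for $d=2$, omit $\y''$. The arc
\[
y_1\mapsto\big(y_1,(\varrho^2-y_1^2-\|\y''\|^2)^{1/2},\y''\big),\quad0\le y_1\le r/4,
\]
crosses all $n$ slabs between the hyperplanes of Step~2. It contains a zero of $\widehat q-\widehat\lambda$ in each slab, and we select one in every second slab. Letting $\varrho$ and $\y''$ vary yields at least $c\eps^{-2}\delta^{2-d}$ critical points. Any two of them differ by at least $c\eps$ in norm or in $y_1$, or by at least $\delta$ in $\y''$. They are therefore $\delta$-separated, and~\eqref{eq:realize} makes them an equilibrium.

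It remains to check Assumption~\ref{ass:vertex}. The logarithm of the sum in~\eqref{eq:realize} is $(1/\eps)$-Lipschitz on $\Omega$. Together with $\int\bar\rho=1$ and $1\le h\le e^{C'/\eps}$, this gives $\bar\rho\ge e^{-C/\eps}$ on $\Omega$. Near each vertex $h=e^{\|\x\|^2/(2\eps)}$, so $\log\bar\rho$ is $(2/\eps)$-Lipschitz there.
\end{proof}

\begin{remark}
The vertex cannot be dispensed with. Let $\Omega$ be the ball $\|\x\|\le3r$ and take $h=h_0$. Agents may then be placed anywhere on the spheres of Step~1. For small $\eps$ and $\delta\le c\eps$, \eqref{eq:realize} gives equilibria with $\mathcal N_\delta\ge c\eps^{-1}\delta^{1-d}$, which violates~\eqref{eq:main} as $\delta\to0$. These targets are smooth and at least $e^{-C/\eps}$, and their logarithm is $(C/\eps)$-Lipschitz on all of $\Omega$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:sharp} is a worst-case statement. Its targets are piecewise smooth and depend on $\eps$ and $\delta$, and its equilibria are not claimed to be minimizers. The minimizers for one fixed smooth target may occupy fewer positions. Also, we have not made $C_\star$ explicit, so Theorem~\ref{thm:main} describes scaling and does not predict the behavior of the small teams simulated in~\cite{source}.
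\end{remark}

\section{Conclusion}
On a convex domain with a vertex at which the target is continuous and positive, entropic regularization at a fixed level costs the swarm two dimensions. A planar team occupies $O(\eps^{-2})$ points at equilibrium, whatever its size. In dimension $d\ge3$, the number of $\delta$-separated agents is $O(\eps^{-2}\delta^{2-d})$ for $\delta\le\eps^5$. On polytopes these orders are optimal over the class of Assumption~\ref{ass:vertex}. The restriction comes from the barycenter condition itself, so it applies to any controller that tracks that condition. Open questions include the range $\eps^5<\delta<\eps$ for $d\ge3$, the exact order for minimizers of a fixed smooth target, and targets with unbounded support.

\end{document}
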